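# A Short Proof for Robust Offline Reinforcement Learning in Non-Markovian Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Liang and Yang (2024) proposed an offline algorithm for robust reinforcement learning in low-rank non-Markovian decision processes, with an $O(1/\sqrt N)$ guarantee under four types of uncertainty set. We give a short, self-contained proof of all four bounds, with the same dependence on every problem parameter. It replaces their dual programs by direct comparisons of models, handles dataset distillation by a counting argument, and uses none of the lemmas they import. The printed theorem needs four corrections: two definitions, the regularizer, and an absolute constant in the penalty. We give a counterexample to each printed choice. The same lemmas improve their bound for unstructured models by a factor $\sqrt H$.

***Keywords:*** robust RL, offline RL, predictive state representations, maximum likelihood

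## 1 Introduction

Offline reinforcement learning (RL) chooses a policy from trajectories recorded in advance. Its robust version asks that the policy perform well in every environment near the one that produced the data. Huang, Liang and Yang (2024), henceforth HLY, studied this problem when transitions may depend on the whole history. Their main result, Theorem 4.7, bounds the suboptimality of a pessimistic algorithm for low-rank nominal models.

Their proof has three long parts. (i) It derives two new dual programs in order to compare robust values. (ii) It develops a likelihood analysis for a data-dependent subset of the sample. (iii) It imports Lemmas 8–10 and Corollary 2 of Huang et al. (2023) to control the bonus. This suggests a question.

*Q: Do the same bounds follow from a short argument that uses only standard inequalities?*

**Our contributions.** We show that they do, once the statement is corrected as in Remark 4.4.

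- **Direct simulation lemma.** We compare robust values by moving a model from one uncertainty set to the other, or by exponential tilting. No dual program is derived.
- **One likelihood argument.** One envelope per bracket controls the population error, the empirical error and the number of discarded samples. Distillation turns out to remove so few samples that it needs no likelihood analysis of its own.
- **One low-rank lemma.** A single telescoping sum shows that the bonus is valid. With the two models exchanged, it shows that the bonus is small.

## 2 Related Work

**Offline RL.** The reduction from suboptimality to the bonus of the optimal policy is the usual pessimism argument (Jin et al., 2021). Coverage through feature covariances appears in Uehara et al. (2021). The first step of Lemma B.1 is the classical exponential-moment bound for maximum likelihood (see Zhang, 2006).

**Robust RL.** The robust Bellman recursion is due to Iyengar (2005) and Nilim and El Ghaoui (2005), and double pessimism to Blanchet et al. (2023). The algorithms, coefficients and target bounds below are those of HLY, whose proof is the only earlier one we know. Their Lemma A.8 bounds a sum of one-step distances by twice the distance between trajectory laws. In general such a comparison loses a factor of order $H$ (Acciaio et al., 2025, Theorem 2.5), and Lemma A.1 avoids it.

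**Non-Markovian RL.** Predictive state representations come from Littman et al. (2001). Telescoping their operators is standard (Liu et al., 2022; Chen et al., 2022), and we use the policy norm of Chen et al. The bonus, and the idea of linearizing the operator error before applying Cauchy–Schwarz, come from Huang et al. (2023). Lemma C.1 condenses these ideas and is proved in full.

## 3 Preliminaries

**Notations.** We write $\|y\|_A=\sqrt{y^\top Ay}$, $y_\pm=\max(\pm y,0)$ and $0/0=0$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants. Total variation (TV) is half the $\ell_1$ distance. A measure on trajectories is evaluated at a prefix by summing over its continuations.

### 3.1 Non-Markovian Decision Processes

The observation and action sets $\mathcal O,\mathcal A$ are finite, the horizon is $H$, and $o_1$ is fixed. We assume $|\mathcal O|,|\mathcal A|,H\ge2$, since otherwise there is nothing to learn. Put $\tau_h=(o_1,a_1,\dots,o_h,a_h)$ and $x_h=(\tau_{h-1},o_h)$. Let $\Omega_h$ be the set of futures $(o_{h+1},a_{h+1},\dots,o_H,a_H)$.

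A *model* $P$ is a family of kernels $T_h(\cdot|\tau_h)$ on $\mathcal O$, for $1\le h<H$. We write
$$P(x_h)=P(\tau_h)=\prod_{j<h}T_j(o_{j+1}|\tau_j),\qquad P(\omega|\tau_h)=\frac{P(\tau_h,\omega)}{P(\tau_h)}.$$
For $\mathbf a\in\mathcal A^{H-1}$, $P_{\mathbf a}$ is the law of $x_H$ when the actions are fixed to $\mathbf a$.

For a policy $\pi$, the products of its action probabilities are denoted $\pi(\tau_h)$ and $\pi(\omega|\tau_h)$. The trajectory law is $\mathbb D_P^\pi(\tau_h)=\pi(\tau_h)P(\tau_h)$, with expectation $\mathbb E_P^\pi$. A known reward $R(\tau_H)\in[0,1]$ defines $V_P^\pi=\mathbb E_P^\pi R$.

### 3.2 Robust RL

Fix $\xi>0$. Let $\mathtt D_1$ be TV and $\mathtt D_2$ be the KL divergence. With $Q$ ranging over all models, and $q_h$ denoting its kernels, the four uncertainty sets are
$$B^i_{\mathcal P}(P)=\{Q:\mathtt D_i(Q_{\mathbf a},P_{\mathbf a})\le\xi\ \ \forall\mathbf a\},$$
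$$B^i_{\mathcal T}(P)=\{Q:\mathtt D_i(q_h(\cdot|\tau_h),T_h(\cdot|\tau_h))\le\xi\ \ \forall h,\tau_h\}.$$
The robust value is $V^\pi_{B(P)}=\min_{Q\in B(P)}V^\pi_Q$.

In a $\mathcal T$-type set each history has its own constraint. Backward induction therefore gives $V^\pi_{B(P)}=V_1$, where $W_H=R$ and
$$V_h(x_h)=\sum_a\pi(a|x_h)W_h(x_h,a),\qquad W_h(\tau_h)=\min_{q:\,\mathtt D_i(q,T_h(\cdot|\tau_h))\le\xi}\mathbb E_{o\sim q}V_{h+1}(\tau_h,o).\tag{1}$$

The data are $N$ independent trajectories $\tau^n\sim\mathbb D^\rho_{P^*}$, from a behavior policy $\rho$ and a nominal model $P^*$ in a known class $\Theta$. Let $\pi^*$ maximize $V^\pi_{B(P^*)}$ over the policy class $\Pi$, and put
$$\mathrm{Gap}(\pi)=V^{\pi^*}_{B(P^*)}-V^\pi_{B(P^*)}.$$

### 3.3 Low-rank Non-Markovian Decision Processes

The models in $\Theta$ share sets of core tests $\mathcal Q_h\subset\Omega_h$, each with at most $d$ tests and at most $Q_A$ distinct action sequences. The prediction feature of a model is $\psi(\tau_h)=(P(\mathbf q|\tau_h))_{\mathbf q\in\mathcal Q_h}$, so $\|\psi\|_2^2\le\|\psi\|_1\le Q_A$. Each model has vectors $\mathbf m(\omega)$ with
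$$P(\omega|\tau_h)=\mathbf m(\omega)^\top\psi(\tau_h).\tag{2}$$
The initial feature $\psi_0$ is known, and so is common to all of $\Theta$. At each step the features $\psi^*$ of $P^*$ span at most $r$ dimensions.

**Assumption 3.1 (well-conditioning).** For every model in $\Theta$ and all $h,\tau_h,\pi,y$,
$$\sum_{\omega\in\Omega_h}\pi(\omega|\tau_h)\,|\mathbf m(\omega)^\top y|\le\|y\|_1/\gamma.$$

At $h=H$ the only test is the empty one and $\mathbf m=1$, so $\gamma\le1$.

## 4 Robust Offline RL with a Low-rank Nominal Model

### 4.1 Algorithm Design

We recall Algorithm 1 of HLY.

1. **Estimation.** Let $\hat P$ maximize $\sum_n\log\mathbb D_P^\rho(\tau^n)$ over $\Theta$, and let $\hat\psi$ be its features.
2. **Distillation.** Keep the samples with $\mathbb D^\rho_{\hat P}(\tau^n)\ge p_{\min}$. Order them uniformly at random and deal them cyclically into $\mathcal D_0,\dots,\mathcal D_{H-1}$.
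3. **Bonus.** Set
$$\hat U_h=\lambda I+\sum_{\tau\in\mathcal D_h}\hat\psi(\tau_h)\hat\psi(\tau_h)^\top,\qquad \hat b(\tau_H)=\min\Big\{1,\ \alpha\Big(\sum_{h=0}^{H-1}\|\hat\psi(\tau_h)\|^2_{\hat U_h^{-1}}\Big)^{1/2}\Big\}.$$
4. **Output.** Return $\hat\pi\in\Pi$ maximizing $V^\pi_{B(\hat P)}-28\,C\,\mathbb E^\pi_{\hat P}\hat b$, where $C$ is the scaling parameter below.

### 4.2 Theoretical Guarantee

**Bracketing number.** Let $\mathcal N_\varepsilon$ be the least number of pairs of functions $0\le l\le g$, with $\|g-l\|_1\le\varepsilon$, such that every $\mathbb D_P^\rho$ with $P\in\Theta$ lies between the members of some pair.

**Coverage.** Let $\Sigma_h^\pi=\mathbb E^\pi_{P^*}[\psi^*(\tau_h)\psi^*(\tau_h)^\top]$. The type-I coefficient $C_{\mathrm p}$ is the least constant with $\Sigma^{\pi^*}_h\preceq C_{\mathrm p}\Sigma_h^\rho$ for all $h$. Also put
$$\iota=\min\{\rho(\omega|\tau_h):\ 0\le h<H,\ \tau_h,\ \omega\in\mathcal Q_h\cup(\mathcal O\times\mathcal A\times\mathcal Q_{h+1})\}.$$

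**Scaling parameters.** Let $C_B=\max_{Q\in B(P^*)}\max_{h,\tau_h}Q(\tau_h)/P^*(\tau_h)$. Each KL set carries one assumption.

**Assumption 4.1 (for $B^2_{\mathcal P}$).** For $(P,\pi)=(P^*,\pi^*)$ and $(\hat P,\hat\pi)$, the KL constraints have Lagrange multipliers $\eta_{\mathbf a}\ge\eta^*>0$. That is,
$$V^\pi_{B(P)}=\min_Q\Big\{V_Q^\pi+\sum_{\mathbf a}\eta_{\mathbf a}\big(\mathrm{KL}(Q_{\mathbf a}\|P_{\mathbf a})-\xi\big)\Big\}.\tag{3}$$

**Assumption 4.2 (for $B^2_{\mathcal T}$).** For $\pi\in\{\pi^*,\hat\pi\}$, let $\hat V$ solve (1) for $\hat P$. At every history, the function $\mu\mapsto-\mu\log\mathbb E_{T_h^*}e^{-\hat V_{h+1}/\mu}-\mu\xi$ has a maximizer $\mu\ge\lambda^*>0$.

Assumption 4.2 is one of the two conditions in HLY's Assumption 4.5. With $C^{\mathrm{kl}}=\max\{e^\xi/\xi,\ \lambda^*e^{1/\lambda^*}\}$, their scaling parameters are:

| Uncertainty set | $B^1_{\mathcal P}$ | $B^2_{\mathcal P}$ | $B^1_{\mathcal T}$ | $B^2_{\mathcal T}$ |
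|---|---|---|---|---|
| $C$ | $1$ | $3e^{1/\eta^*}$ | $C_B$ | $C_BC^{\mathrm{kl}}$ |

We take $C$, $C_{\mathrm p}$ and $1/\iota$ to be finite, since the bound is otherwise empty.

**Theorem 4.3.** *Suppose Assumption 3.1 holds and, for a KL set, the corresponding Assumption 4.1 or 4.2. Let $\delta\in(0,1)$, $p_{\min}=\delta/(N(|\mathcal O||\mathcal A|)^{2H})$, $\varepsilon\le1/N$ and $\beta\ge3\log(4\mathcal N_\varepsilon/\delta)$. Define*
$$\lambda_-=\frac{\gamma^2\beta}{\iota^2Q_A^2dH},\qquad\lambda_+=\frac{H^2Q_A^2\beta}{\iota^2\gamma^2},\qquad C_0=\frac{H^2Q_A\sqrt{rd\beta}}{\iota\gamma^2}\Big(\sqrt r+\frac{Q_A\sqrt H}{\gamma}\Big).$$
*Take $0<\lambda\le\lambda_+$ and $\alpha=c\big(Q_A\sqrt{dH\lambda}/\gamma^2+\sqrt\beta/(\iota\gamma)\big)$, with $c$ a large absolute constant. For each of the four uncertainty sets, with probability at least $1-\delta$,*
$$\mathrm{Gap}(\hat\pi)\lesssim\Big(1+\sqrt{\lambda_-/\lambda}\Big)\,C_0\,C\sqrt{C_{\mathrm p}/N}.$$
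*In particular, $\lambda=\max\{H^2Q_A^2,\lambda_-\}$ gives $\mathrm{Gap}(\hat\pi)\lesssim C_0C\sqrt{C_{\mathrm p}/N}$. These are the four bounds of HLY's Theorem 4.7.*

**Remark 4.4 (corrections).** The statement departs from the printed one in four places. Appendix E shows that each printed choice makes the theorem false.

- **(a)** HLY define $\iota$ using $\mathcal Q_h$ alone. We use the definition of Huang et al. (2023), whose lemmas they invoke.
- **(b)** HLY always take $\lambda=H^2Q_A^2$. We keep this value whenever it is at least $\lambda_-$. The last line of their proof drops the second term of $\alpha$, which requires the same condition up to a constant.
- **(c)** HLY define $\eta^*$ through their formula (7), intended as the Lagrange dual of the robust value. That formula perturbs only the last transition. We use the actual multipliers.
- **(d)** HLY print the penalty weight $C$, although their Corollary C.3 already needs $2C$ for $\mathcal T$-type sets. We use $28C$ and have not optimized the constant.

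*Proof sketch of Theorem 4.3.* (i) Robust values are Lipschitz in the trajectory law of the center (Appendix A). (ii) Maximum likelihood predicts futures well, both in expectation and on the distilled sample (Appendix B). (iii) The error in the trajectory law is at most a sum of seminorms of prediction features. Cauchy–Schwarz bounds this sum by the bonus for the estimated features, and by the coverage coefficient for the true ones (Appendix C).

## 5 Robust Offline RL with a General Nominal Model

### 5.1 Algorithm Design

For an arbitrary class $\Theta\ni P^*$, let $\mathcal C$ contain the models whose log-likelihood is within $\beta$ of the maximum. HLY's Algorithm 2 returns $\hat\pi\in\arg\max_{\pi\in\Pi}\inf_{P\in\mathcal C}V^\pi_{B(P)}$. (Their display defining $\mathcal C$ omits the logarithms.)

### 5.2 Theoretical Guarantee

The type-II coefficient is $C_{\mathrm{II}}=\sum_h\sum_{\tau_h}\mathbb D^{\pi^*}_{P^*}(\tau_h)^2/\mathbb D^\rho_{P^*}(\tau_h)$.

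**Theorem 5.1.** *Take $\varepsilon,\beta$ as in Theorem 4.3. For $B^2_{\mathcal P}$, suppose Assumption 4.1 holds at $(P^*,\pi^*)$. For $B^2_{\mathcal T}$, suppose Assumption 4.2 holds for $\pi^*$ with each $P\in\mathcal C$ in place of $\hat P$. Then, with probability at least $1-\delta$,*
$$\mathrm{Gap}(\hat\pi)\lesssim C\sqrt{H\beta C_{\mathrm{II}}/N}.$$

HLY's Theorem 5.2 has $H$ in place of $\sqrt H$.

## 6 Conclusion

The guarantees for robust offline non-Markovian RL follow from a comparison of uncertainty sets, one likelihood estimate and one telescoping sum. Apart from textbook inequalities, the only outside result used is the matrix Chernoff bound.

# Appendices

## A Simulation Lemma for Robust Values

Fix a policy $\pi$ and any two models $P,P'$, with kernels $T,T'$ and trajectory laws $\mathbb D,\mathbb D'$. Let $\nu=|\mathbb D-\mathbb D'|$, a measure on trajectories, and compute $C_B$ at $P$. We omit the history from a kernel when it is clear.

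**Lemma A.1.** *The difference $\Gamma=V^\pi_{B(P)}-V^\pi_{B(P')}$ satisfies:*

1. *$|\Gamma|\le\frac12\|\nu\|_1$ for $B^1_{\mathcal P}$;*
2. *$\Gamma\le2e^{1/\eta^*}\|\nu\|_1$ for $B^2_{\mathcal P}$, if (3) holds at $(P,\pi)$ with all $\eta_{\mathbf a}\ge\eta^*$;*
3. *$|\Gamma|\le7C_B\|\nu\|_1$ for $B^1_{\mathcal T}$;*
4. *$|\Gamma|\le3C_BC^{\mathrm{kl}}\|\nu\|_1$ for $B^2_{\mathcal T}$, if Assumption 4.2 holds for $\pi$ with $(P,P')$ in place of $(P^*,\hat P)$.*

We use three elementary facts. First, the triangle inequality gives
$$\mathbb D'(\tau_h)\,|T-T'|(o)\le\nu(\tau_h,o)+T(o)\,\nu(\tau_h).\tag{4}$$
Second, $\log t\le t-1$ gives the Gibbs inequality: for any distributions $q',T'$ and any function $\ell>0$,
$$\mathbb E_{q'}\log\ell\le\mathrm{KL}(q'\|T')+\mathbb E_{T'}\ell-1.\tag{5}$$
Third, suppose that at every history a $\mathcal T$-type set allows some positive transition probability to be multiplied by at least $\zeta$. Continuing $x_h$ along these transitions shows that
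$$Q(x_h)/P(x_h)\le C_B\,\zeta^{-(H-h)}\quad\text{for all }Q\in B(P).\tag{6}$$

*Proof of part 1.* Given $Q\in B(P)$, put $u=(P'+Q-P)_+$. Then $u(x_1)=1$ and $u(x_h)\le\sum_ou(x_h,a,o)$ for every $a$. Let $Q'$ have kernels proportional to $u(x_h,a,\cdot)$, chosen arbitrarily where this vanishes. Induction on $h$ gives $Q'\le u$, and hence
$$Q'-P'\le(Q-P)_+,\qquad Q'-Q\le(P'-P)_+.$$
The first inequality gives $Q'\in B(P')$. The second gives $V^\pi_{Q'}\le V^\pi_Q+\frac12\|\nu\|_1$. Exchanging $P$ and $P'$ completes the proof. ∎

*Proof of part 2.* Let $1/s_h$ be the sum of $\eta_{\mathbf a}$ over all $\mathbf a$ extending $a_{1:h}$. Along any trajectory $s_h$ increases, and $s_h\le2^{h+1-H}/\eta^*$. Put $t_h=s_h\pi(\tau_h)$. Define $V_h,W_h\in[0,1]$ as in (1), but with
$$W_h=-t_h^{-1}\log\mathbb E_Te^{-t_hV_{h+1}},$$
read as $\mathbb E_TV_{h+1}$ when $t_h=0$. Let $Y_h=\sum_{j<h}t_j(W_j-V_{j+1})$. Then $Q=e^{Y_H}P$ is a model, and every model $S$ satisfies
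$$\sum_{\mathbf a}\eta_{\mathbf a}\mathbb E_{S_{\mathbf a}}Y_H=\sum_{h<H}\mathbb E^\pi_S[W_h-V_{h+1}]=V_1-V_S^\pi.\tag{7}$$

Taking $S=Q$ and using (3) gives $V^\pi_{B(P)}\le V_1-\xi\sum_{\mathbf a}\eta_{\mathbf a}$. Now take $S$ to be the worst model in $B(P')$ and apply (5). With $\varphi(y)=e^y-y$, we obtain
$$\Gamma\le\sum_{\mathbf a}\eta_{\mathbf a}(\mathbb E_{P'_{\mathbf a}}-\mathbb E_{P_{\mathbf a}})e^{Y_H}=V_P^\pi-V_{P'}^\pi+\sum_{\mathbf a}\eta_{\mathbf a}(\mathbb E_{P'_{\mathbf a}}-\mathbb E_{P_{\mathbf a}})\varphi(Y_H),$$
where the equality is (7) for $P$ and $P'$.

Put $w_j=\pi(\tau_j)W_j\in[0,1]$. Since $\pi(\tau_j)V_{j+1}\ge w_{j+1}$, summation by parts gives $Y_{h+1}\le\sum_{j\le h}s_j(w_j-w_{j+1})\le s_h$. The same argument for $1-W$ and $1-V$ gives $Y_{h+1}\ge-s_h$. Therefore
$$|\varphi(Y_{h+1})-\varphi(Y_h)|\le t_h(e^{s_h}-1)\le s_h\pi(\tau_h)\,2^{h+1-H}(e^{1/\eta^*}-1).$$
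This increment depends only on $x_{h+1}$, so summing $\eta_{\mathbf a}$ over the later actions cancels the factor $s_h$. Summing over $h$ yields $\Gamma\le\big(\frac12+2(e^{1/\eta^*}-1)\big)\|\nu\|_1$. ∎

*Proof of part 3.* We may assume $\xi\le1$. Since $C_B<\infty$, every $T$ has full support. We pair each $Q\in B(P)$ with some $Q'\in B(P')$, and conversely, one history at a time. Given $q$, let $q'$ be $(T'+q-T)_+$, normalized. Given $q'$, let $q$ be $(T+q'-T')_+$, normalized. As in part 1, the new kernel lies in its ball.

Put $\ell=q/T$, and note the identity $T'+q-T=\ell T'+(1-\ell)(T'-T)$. Truncating and normalizing a vector $v$ of total mass one moves it by $2\|v_-\|_1$. In both constructions $v_-\le|\ell-1||T-T'|$: in the first by the identity, and in the second because $\ell=0$ wherever $v<0$. Using the identity again,
$$\|q'-\ell T'\|_1\le3\sum_o|\ell(o)-1|\,|T-T'|(o).$$
Let $L_h=Q(x_h)/P(x_h)$. Replace the kernels $q'$ by $\ell T'$ from the first step to the last. By (4) and $\mathbb E_T|\ell-1|\le2\xi$,
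$$\|\mathbb D^\pi_{Q'}-L_H\mathbb D'\|_1\le\sum_{h<H}\mathbb E^\pi_{P'}\big[L_h\|q'-\ell T'\|_1\big]\le3\sum_{\tau_H}\nu(\tau_H)\sum_{h<H}\big(|L_{h+1}-L_h|+2\xi L_h\big).$$

Fix a trajectory. The upward increments of $L_h$ total at most $\prod_h\max(\ell_h,1)-1$. This is at most $C_B-1$, because using either $q$ or $T$ at each step gives a model in $B(P)$. Thus $\sum_h|L_{h+1}-L_h|\le2C_B$. The probability of the least likely observation can always be multiplied by $1+\xi$, so (6) gives $\xi\sum_{h<H}L_h\le C_B$.

The last display is therefore at most $12C_B\|\nu\|_1$. Also $\|L_H\mathbb D'-\mathbb D_Q^\pi\|_1\le C_B\|\nu\|_1$. Hence paired models differ in value by at most $\frac{13}2C_B\|\nu\|_1$. ∎

*Proof of part 4.* Let $V,W$ and $V',W'$ solve (1) for $P$ and $P'$. We claim that for each sign and each history, some $q=\ell T$ in the ball around $T$ satisfies
$$\pm(W-W')\le\pm\sum_o\ell\min(T,T')(V-V')+K\|T-T'\|_1+C^{\mathrm{kl}}\,T'\{T=0\},\tag{8}$$
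where $K$ is the maximum of $\ell$ on the support of $T$. Note that the measure $\ell\min(T,T')$ lies below $q$ and has mass at least $1-\frac K2\|T-T'\|_1$.

For the minus sign, let $q$ attain $W$. Let $q'$ be its image under the maximal-coupling kernel from $T$ to $T'$. Data processing gives $\mathrm{KL}(q'\|T')\le\xi$, so $W'\le\mathbb E_{q'}V'$. Since also $q'\ge\ell\min(T,T')$, (8) follows.

For the plus sign, take $\mu$ from Assumption 4.2 and $\ell=e^{-V'/\mu}/\mathbb E_Te^{-V'/\mu}$. Stationarity in $\mu$ says that $\mathbb E_q\log\ell=\xi$, so $W\le\mathbb E_qV$. If $q'$ attains $W'$, then (5) gives
$$\mathbb E_qV'-W'=\mu(\mathbb E_{q'}\log\ell-\xi)\le\mu\sum_o(T'-T)(\ell-K).$$
On the support of $T$ we have $0\le\mu(K-\ell)\le\mu K(1-e^{-1/\mu})\le K$. Off it, $\mu(\ell-K)\le\mu(e^{1/\mu}-1)\le C^{\mathrm{kl}}$, because the middle expression decreases in $\mu$. The right side is thus at most $\frac K2\|T-T'\|_1+C^{\mathrm{kl}}T'\{T=0\}$, which proves (8).

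The equality $\mathbb E_q\log\ell=\xi$ also shows that (6) holds with $\zeta=e^\xi$. Now unroll (8). A history receives weight at most $L_h\min(\mathbb D,\mathbb D')(\tau_h)$, where $L_h=\prod_{j<h}\ell_j\le C_B$ and $L_hK\le C_Be^{-\xi(H-h-1)}$. The events $\{T=0\}$ then mark the first exit from the support of $\mathbb D$, and so are disjoint. By (4),
$$|\Gamma|\le2C_B\|\nu\|_1\sum_{j\ge0}e^{-\xi j}+C_BC^{\mathrm{kl}}\,\mathbb D'\{\mathbb D=0\}\le3C_BC^{\mathrm{kl}}\|\nu\|_1.\qquad∎$$

## B MLE Analysis

Write $p=\mathbb D^\rho_{P^*}$ and $h_n=n\bmod H$. For a model $P$, define its prediction error
$$\Delta_h(\tau_h)=\sum_{\omega\in\Omega_h}\rho(\omega|\tau_h)\,|P(\omega|\tau_h)-P^*(\omega|\tau_h)|\le2.$$

**Lemma B.1.** *With probability at least $1-\delta/2$, we have $P^*\in\mathcal C$, and every $P\in\mathcal C$ satisfies*
$$\max_h\mathbb E_p\Delta_h^2\lesssim\frac\beta N,\qquad\sum_n\Delta_{h_n}(\tau^n_{h_n})^2\lesssim\beta,\qquad\#\{n:\mathbb D_P^\rho(\tau^n)\le p(\tau^n)/4\}\lesssim\beta.$$

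*Proof.* For each bracket $[l,g]$ define
$$z=\|\sqrt g-\sqrt p\|_2^2,\qquad u=2(\sqrt g-\sqrt p)^2+2(g-l),\qquad Z_h=\min\{1,u(\tau_h)/p(\tau_h)\}.$$
Then $\mathbb E_p\sqrt{g/p}\le1+(\varepsilon-z)/2$ and $\mathbb E_pZ_h\le\|u\|_1\le2z+2\varepsilon$. Recall that $\mathbb Ee^Z\le e^{2\mathbb EZ}$ for $Z\in[0,1]$. By Markov's inequality and a union bound, outside probability $2\mathcal N_\varepsilon e^{-\beta/3}\le\delta/2$ every bracket satisfies
$$\sum_n\log\frac{g(\tau^n)}{p(\tau^n)}\le\beta-Nz,\qquad\sum_n\max(Z_{h_n},Z_H)(\tau^n)\le4N\|u\|_1+\beta.$$
The first inequality gives $P^*\in\mathcal C$. For a bracket containing some $P\in\mathcal C$, its left side is at least $-\beta$. Hence $z\le2\beta/N$ and $\|u\|_1\lesssim\beta/N$.

Let $f=\mathbb D_P^\rho$, so that $(\sqrt f-\sqrt p)^2\le u$. In particular, $f\le p/4$ forces $Z_H\ge1/4$. With $y=u(\tau_h)/p(\tau_h)$, Cauchy–Schwarz gives
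$$\Delta_h\le\frac2{p(\tau_h)}\sum_\omega|f-p|(\tau_h,\omega)\le4\sqrt y+2y.$$
Thus $\Delta_h^2\le36Z_h$, and all three bounds follow. ∎

For the rest of this appendix and the next, $\Delta_h$ refers to $\hat P$. We may assume $N\ge H$, because $C_{\mathrm p}\ge1$ makes Theorem 4.3 trivial otherwise.

**Lemma B.2.** *With probability at least $1-\delta$, the conclusions of Lemma B.1 hold, and*
$$\sum_h\sum_{\tau\in\mathcal D_h}\Delta_h(\tau_h)^2\lesssim\beta,\qquad\Sigma_h^\rho\preceq O\Big(\frac{H(\lambda_++r)}{N\lambda}\Big)\hat U_h\quad\text{for all }h<H.$$

*Proof.* Shuffle the sample first, and give position $n$ the label $h_n$. Outside probability $4Np_{\min}(|\mathcal O||\mathcal A|)^H\le\delta/4$, every sample has $p(\tau^n)\ge4p_{\min}$. By Lemma B.1, distillation then discards only $k\lesssim\beta$ samples.

Fill the vacancies among the first $N-k$ positions with the retained samples from the last $k$ positions, in order. By symmetry the retained samples are now uniformly ordered, so this realizes the algorithm's split. At most $k$ of them change label, which proves the first bound. Moreover, $\mathcal D_h$ contains all but at most $2k$ of the samples originally labelled $h$.

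We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1) in this form: if independent positive semidefinite matrices of dimension at most $r$ have norms at most $1/J$ and means summing to $I$, then their sum is $\succeq I/2$ outside probability $re^{-J/8}$.

Take $J=\lceil8\log(4rH/\delta)\rceil$ and work in the span of the true features at step $h$. Apply the bound to the matrices $\psi^*\psi^{*\top}$ of the samples originally labelled $h$, together with $J$ copies of $Q_AI$, after whitening by their total mean. There are at least $N/(2H)$ such samples. So, outside probability $\delta/4$, for all $h$,
$$\frac N{4H}\Sigma_h^\rho\preceq(J+2k)Q_AI+\sum_{\mathcal D_h}\psi^*\psi^{*\top}.$$
Since $\|\psi^*-\hat\psi\|_2\le\Delta_h/\iota$, we have $\psi^*\psi^{*\top}\preceq2\hat\psi\hat\psi^\top+2\iota^{-2}\Delta_h^2I$. The right side is therefore at most $2\hat U_h+\Lambda I$, where
$$\Lambda\lesssim Q_A(\beta+\log(rH))+\beta/\iota^2\lesssim\lambda_++r.$$
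Finally use $I\preceq\hat U_h/\lambda$ and $\lambda\le\lambda_+$. ∎

## C Proof of Theorem 4.3

**Lemma C.1.** *Let $(P,P')$ be $(\hat P,P^*)$ or $(P^*,\hat P)$, and let $\psi$ be the features of $P$. There are functions $G_0=P',G_1,\dots,G_H=P$ on trajectories, with $G_h(\tau_h,\mathbf q)=P(\tau_h,\mathbf q)$ for $\mathbf q\in\mathcal Q_h$, and seminorms $e_0,\dots,e_{H-1}$, such that for all $\pi,\tau_h,y$,*
$$\sum_{\omega\in\Omega_h}\pi(\tau_h,\omega)\,|G_{h+1}-G_h|(\tau_h,\omega)\le\mathbb D_P^\pi(\tau_h)\,e_h(\psi(\tau_h)),\tag{9}$$
$$e_h(y)\lesssim\frac{Q_A\sqrt d}{\gamma^2}\|y\|_2,\qquad e_h(\psi(\tau_h))\lesssim\frac{\Delta_h(\tau_h)}{\iota\gamma}.\tag{10}$$

*Proof.* For each core test $\mathbf q$, replace $\mathbf m(\mathbf q)$ by the corresponding coordinate vector. This preserves (2) and at most doubles $1/\gamma$. Let $M(o,a)$ have rows $\mathbf m(o,a,\mathbf q)^\top$ for $\mathbf q\in\mathcal Q_{h+1}$, and use primes for the objects of $P'$. Define
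$$G_h(\tau_h,\omega)=P(\tau_h)\,\mathbf m'(\omega)^\top\psi(\tau_h),$$
$$e_h(y)=\max_{\pi,\tau_h}\sum_{\omega=(o,a,\tilde\omega)}\pi(\omega|\tau_h)\,\big|\mathbf m'(\tilde\omega)^\top M(o,a)y-\mathbf m'(\omega)^\top y\big|.$$
The stated values of $G_h$ are immediate, with $G_0=P'$ because $\psi_0$ is shared. Inequality (9) follows from $P(\tau_{h+1})\psi(\tau_{h+1})=P(\tau_h)M(o_{h+1},a_{h+1})\psi(\tau_h)$.

Grouping the core tests by action sequence, Assumption 3.1 for $P$ gives
$$\sum_{o,a}\pi(a|\tau_h,o)\|M(o,a)y\|_1\lesssim Q_A\|y\|_1/\gamma.$$
Applying the assumption to $P'$ then gives the first bound in (10).

For the second, note that $\mathbf m'(\tilde\omega)^\top M'(o,a)\psi'(\tau_h)=\mathbf m'(\omega)^\top\psi'(\tau_h)$. Subtract this identity inside the absolute value and apply Assumption 3.1:
$$e_h(\psi)\lesssim\frac1\gamma\Big(\sum_{o,a}\|M(o,a)\psi-M'(o,a)\psi'\|_1+\|\psi-\psi'\|_1\Big).$$
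The two terms sum $|P(\omega|\tau_h)-P'(\omega|\tau_h)|$ over $\mathcal O\times\mathcal A\times\mathcal Q_{h+1}$ and over $\mathcal Q_h$, respectively. Each is at most $\Delta_h/\iota$. ∎

A seminorm $e$ is the maximum of the linear forms it dominates. So for $U\succeq0$ with pseudoinverse $U^+$, and $y$ in the range of $U$, Cauchy–Schwarz gives
$$e(y)\le\|y\|_{U^+}\,\max\{\|w\|_U:\ |w^\top v|\le e(v)\text{ for all }v\}.\tag{11}$$

*Proof of Theorem 4.3.* Work on the event of Lemma B.2.

**Step 1: the bonus is valid.** Apply Lemma C.1 to $(\hat P,P^*)$. Put $S_h=\sum_{j\le h}e_j(\hat\psi(\tau_j))$ and $S=S_{H-1}$. By (10) and (11),
$$e_h(\hat\psi)\lesssim\|\hat\psi\|_{\hat U_h^{-1}}\Big(\frac{\lambda Q_A^2d}{\gamma^4}+\sum_{\mathcal D_h}\frac{\Delta_h^2}{\iota^2\gamma^2}\Big)^{1/2}.$$
Cauchy–Schwarz over $h$ and Lemma B.2 give $\min(1,S)\le\hat b$ when $c$ is large enough.

On $\{S\le1\}$ we have $|\hat P-P^*|\le\sum_h\mathbf 1\{S_h\le1\}|G_{h+1}-G_h|$. Each indicator depends only on $\tau_h$. Hence (9) gives, for every $\pi$,
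$$\tfrac12\|\mathbb D^\pi_{\hat P}-\mathbb D^\pi_{P^*}\|_1=\sum_{\tau_H}(\mathbb D^\pi_{\hat P}-\mathbb D^\pi_{P^*})_+\le\mathbb E^\pi_{\hat P}\Big[\mathbf 1\{S>1\}+\sum_h\mathbf 1\{S_h\le1\}e_h(\hat\psi)\Big]\le2\,\mathbb E^\pi_{\hat P}\hat b.$$
By Lemma A.1,
$$V^{\pi^*}_{B(P^*)}\le V^{\pi^*}_{B(\hat P)}+28C\,\mathbb E^{\pi^*}_{\hat P}\hat b,\qquad V^{\hat\pi}_{B(P^*)}\ge V^{\hat\pi}_{B(\hat P)}-28C\,\mathbb E^{\hat\pi}_{\hat P}\hat b.$$
The choice of $\hat\pi$ now yields
$$\mathrm{Gap}(\hat\pi)\le56\,C\,\mathbb E^{\pi^*}_{\hat P}\hat b.\tag{12}$$

**Step 2: the estimate is accurate under $\pi^*$.** Apply Lemma C.1 to $(P^*,\hat P)$. Write $\mathbb E^*=\mathbb E^{\pi^*}_{P^*}$ and $\mathcal E=\sum_h\mathbb E^*e_h(\psi^*)$. By coverage, $\psi^*(\tau_h)$ lies almost surely in the range of $\Sigma_h^\rho$, and $\mathbb E^*\|\psi^*\|^2_{(\Sigma_h^\rho)^+}\le rC_{\mathrm p}$. Thus (10), (11) and Lemma B.1 give
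$$\mathcal E\lesssim\frac{H\sqrt\beta}{\iota\gamma}\sqrt{\frac{rC_{\mathrm p}}N}.$$
Summing (9) gives $\|\mathbb D^{\pi^*}_{P^*}-\mathbb D^{\pi^*}_{\hat P}\|_1\le\mathcal E$.

Next let $\pi$ follow $\pi^*$ for $h$ steps and then play one core action sequence. Summing (9) over the earlier steps gives $\sum_{\tau_H}\pi|G_h-\hat P|\le\mathcal E$. On core tests $G_h=P^*$, so adding over the core action sequences gives
$$\sum_{\tau_h}\big\|\mathbb D^{\pi^*}_{P^*}(\tau_h)\psi^*(\tau_h)-\mathbb D^{\pi^*}_{\hat P}(\tau_h)\hat\psi(\tau_h)\big\|_1\le Q_A\mathcal E.$$
Since $\|\hat\psi\|_1\le Q_A$, it follows that $\mathbb E^*\|\psi^*(\tau_h)-\hat\psi(\tau_h)\|_1\le2Q_A\mathcal E$.

**Step 3: the bonus is small.** Change the measure to $P^*$ and the features to $\psi^*$. By Step 2 and $\hat U_h\succeq\lambda I$,
$$\mathbb E^{\pi^*}_{\hat P}\hat b\le\mathcal E+\frac{2\alpha HQ_A}{\sqrt\lambda}\mathcal E+\alpha\Big(C_{\mathrm p}\sum_h\operatorname{tr}(\Sigma_h^\rho\hat U_h^{-1})\Big)^{1/2}.$$
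As $\Sigma_h^\rho$ has rank at most $r$, Lemma B.2 bounds each trace by $O(rH(\lambda_++r)/(N\lambda))$. Using $\alpha\ge\sqrt\lambda$, we get
$$\mathbb E^{\pi^*}_{\hat P}\hat b\lesssim\frac\alpha{\sqrt\lambda}\,H\sqrt r\,\big(\sqrt r+\sqrt{\lambda_+}\big)\sqrt{\frac{C_{\mathrm p}}N}.$$
Finally, $\alpha/\sqrt\lambda=cQ_A\sqrt{dH}\,\gamma^{-2}(1+\sqrt{\lambda_-/\lambda})$. The right side is therefore $\lesssim(1+\sqrt{\lambda_-/\lambda})\,C_0\sqrt{C_{\mathrm p}/N}$, and (12) finishes the proof. ∎

## D Proof of Theorem 5.1

On the event of Lemma B.1 we have $P^*\in\mathcal C$. The choice of $\hat\pi$ and Lemma A.1 give
$$\mathrm{Gap}(\hat\pi)\le\sup_{P\in\mathcal C}\big(V^{\pi^*}_{B(P^*)}-V^{\pi^*}_{B(P)}\big)\le7C\sup_{P\in\mathcal C}\|\mathbb D^{\pi^*}_{P^*}-\mathbb D^{\pi^*}_P\|_1.$$
Replacing one kernel at a time bounds this distance by $\sum_h\mathbb E^{\pi^*}_{P^*}\|T_h^*-T_h\|_1\le2\sum_h\mathbb E^{\pi^*}_{P^*}\Delta_h$. By Cauchy–Schwarz over $(h,\tau_h)$, this is at most $2(C_{\mathrm{II}}\sum_h\mathbb E_p\Delta_h^2)^{1/2}\lesssim\sqrt{H\beta C_{\mathrm{II}}/N}$. ∎

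## E Counterexamples to the Printed Statement

These examples justify Remark 4.4 and are not used in the proofs. We take $\delta=0.01$. Except in (c), the uncertainty set is $B^1_{\mathcal P}$ and $\Pi$ contains all policies.

**(a) The definition of $\iota$.** Let $H=2$ and $o_2\sim\mathrm{Bernoulli}(p_{a_1})$, with $p_1=1/2$ in every model. Take $\mathcal Q_0=\{(o_1,1,0,1)\}$ and $\mathcal Q_1=\{(0,1),(1,1)\}$, so that $\gamma=1/2$ and $Q_A=1$.

Let $\mathcal A=\{1,2,3\}$, $\xi=1/4$ and $R=o_2\mathbf 1\{a_1\ne1\}$. Let $\rho$ always play 1, which makes the printed $\iota$ equal to 1. The two models $(p_2,p_3)=(\frac12,0)$ and $(0,\frac12)$ both have $C_{\mathrm p}=1$ and generate the same data. In one of them, any algorithm has gap at least $1/8$ with probability at least $1/2$, for every $N$.

**(b) The regularizer.** Use the same tests, with $\mathcal A=\{1,2\}$, $\Theta=\{p_2\in[0,1]\}$ and true value $p_2=1/2$. Let $\rho$ play $a_1=2$ with a small probability $\kappa$, and play $a_2$ uniformly. Take the printed $\lambda=4$. Under either definition of $\iota$, we have $C_{\mathrm p}=1$ and $C_0\asymp\alpha$.

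Put $t=\hat p_2-1/2$. For large $N$, the central limit theorem gives probability above $0.04$ to the following event: $t^2\ge1/(\kappa N)$, and $\mathcal D_1$ has at most $\kappa N$ samples with $a_1=2$ and at least $N/4$ with $a_1=1$. Testing against the vector $(-1,1)$, the feature after action 2 satisfies
$$\|\hat\psi\|^2_{\hat U_1^{-1}}\ge\frac{4t^2}{8+4\kappa Nt^2}\ge\frac1{3\kappa N}.$$
So $\hat b\ge\alpha/\sqrt{3\kappa N}$ after action 2, while $\hat b\lesssim\alpha/\sqrt N$ after action 1. With $R=\alpha\mathbf 1\{a_1=2\}/(4\sqrt{\kappa N})$, the algorithm chooses action 1. Its gap exceeds $C_0/\sqrt N$ by a factor of order $\kappa^{-1/2}$.

**(c) The multipliers.** Let $H=3$, $\mathcal A=\{1,2\}$, $\xi=1$ and $R=o_3$, with $\rho$ uniform. Let $\Pi=\{\pi^1,\pi^2\}$, where $\pi^j$ plays $a_1=j$ with probability $2/3$ and is uniform afterwards. The observation $o_2$ is a fair bit.

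- After $o_2=0$, let $o_3=0$ with probability $p_{a_1}$, and $o_3=\frac12$ otherwise.
- After $o_2=1$, let $o_3=\frac12$ with probability $e^{-4}$, and $o_3=1$ otherwise.

Let $\Theta$ consist of $(p_1,p_2)=(0,N^{-2})$ and $(N^{-2},0)$. Take $\mathcal Q_h=\Omega_h$ for $h\ge1$, and let $\mathcal Q_0$ be one trajectory with $o_2=o_3=1$.

The derivative in $\eta_{\mathbf a}$ of the objective in HLY's formula (7) is the mean KL divergence of the tilted last transition, minus 1. As $\eta_{\mathbf a}\to0$, the branch $o_2=1$ alone contributes 2. So the printed $\eta^*$ can be taken to be an absolute constant, and the printed bound is $O(N^{-1/2})$.

The robust value after an action with $p_a=0$ is $1/2$. When $p_a=N^{-2}$, the adversary can spend $\log2$ to force $o_2=0$, and the rest of its budget to give $o_3=0$ probability $(1-\log2)/(2\log N)$. The two data laws are $O(1/N)$ apart in TV. In one of the models, any algorithm therefore has gap $\gtrsim1/\log N$ with probability at least $1/2-o(1)$.

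**(d) The penalty weight.** Let $H=8$, $\mathcal A=\{0,1\}$, $\mathcal O=\{u,v,z\}$ and $o_1=u$, and let $\kappa$ be small. In $P^*$, action 0 leads to $z$. Action 1 repeats the current observation, except that at step 4 it sends $u$ to $v$ with probability $\epsilon=\kappa^{3/2}$. The only other model, $P'$, differs in two transitions: action 1 leads to $z$ from $v$ at step 5, and from $u$ at step 7.

The reward is $\epsilon/4$ if $a_1=0$. Otherwise it is the indicator that one of those two transitions occurs. Let $\rho$ play 1 with probability $\kappa$ at each step, and use the core tests $(o,0,z,0,\dots,z,0)$. Then $\gamma=Q_A=1$, $C_{\mathrm p}\le2$ and $C_0\asymp\alpha\asymp1/\kappa$. Take $\xi=\kappa^2$, which changes values by $O(\kappa^2)$, and $N=\lceil c'\kappa^{-6}\rceil$ for a large constant $c'$.

The expected number of samples that distinguish the models is $O(\sqrt\kappa)$, so with high probability $P'$ is a maximum likelihood estimate. Consider the policy that always plays 1 in $P'$. With high probability, each feature on its trajectory through $v$ occurs $\gtrsim c'\kappa^{-2}$ times in its block, so $\hat b\le1/2$ on that trajectory. With the printed weight 1, this policy scores at least $\epsilon/2-O(\kappa^2)$, whereas playing $a_1=0$ scores at most $\epsilon/4$. The output then has gap of order $\kappa^{3/2}$, while the claimed bound is $O(\kappa^2)$.
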